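# The Query Complexity of Decomposed Policy Gradients via Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Partitioning an $n$-dimensional action into blocks of size $m$ is expected to reduce the variance of the policy gradient (PG) by a factor of about $n/m$. However, the decomposed estimator reads each summand of the advantage function separately, while an oracle returns only their sum. We determine how much of the reduction can be realized for a Gaussian policy at a fixed state, given exact value queries and a known partition. In the worst case over advantage functions with variance at most one and partition error at most $\delta$, a small mean squared error $\varepsilon^2$ requires
$$n+(m+n\delta^2)/\varepsilon^2$$
queries, up to a factor $n^{o(1)}$. The lower bound holds for all adaptive algorithms. The upper bound is attained by an unbiased, nonadaptive estimator whose queries follow a locally decodable code over the reals. The factor $n^{o(1)}$ cannot in general be replaced by a constant. Independent on-policy samples need $\Omega(n/\varepsilon^2)$ queries even when the function decomposes completely.

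## 1 Introduction

The score function estimator of the policy gradient [Wil92] has variance that grows with the dimension $n$ of the action. A line of work [WRD+18, LW18, Ano19] reduces it by Rao-Blackwellization. If the advantage function is a direct sum $F=F_1+\cdots+F_k$ over blocks of $m$ coordinates, the score of block $j$ only needs to be multiplied by $F_j$. The variance then scales with $m$ in place of $n$. The paper [Ano19] gives algorithms that learn an approximate partition from oracle access to $F$, and shows that the decomposed estimator is unbiased when the partition is exact.

That analysis leaves open how many queries a partition saves. The oracle does not return $F_j$. One can isolate the summands by resampling one block at a time, but this spends $k+1$ queries per sample and gives back the factor $k=n/m$. Using the sum as it is leaves the other $k-1$ summands in the estimate as noise.

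We show that almost the entire factor $k$ can be recovered, with no smoothness assumption on the summands, and that no more than this factor is available. The estimator uses each sampled value of each block in a small group of queries. The groups are arranged so that the weights used for block $j$ sum to zero on every group of every other block. The other summands then cancel exactly, whatever functions they are. One batch serves all blocks, and each block receives almost as many fresh samples as there are queries. Such an arrangement is a locally decodable code over the reals.

**Table 1:** Worst-case queries for small mean squared error $\varepsilon^2$, when $F$ has variance at most one and decomposes exactly into blocks of size $m$.

| PG estimator | Partition | Queries | Result |
|---|---|---|---|
| Any, from independent on-policy samples | known | $\Omega(n/\varepsilon^2)$ | Theorem 7 |
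| Any nonadaptive linear | unknown, $m\ge2$ | $\Omega(n/\varepsilon^2)$ | Theorem 8 |
| Any adaptive | known | $\Omega(n+m/\varepsilon^2)$ | Theorem 6 |
| **Coded** | known | $n^{o(1)}(n+m/\varepsilon^2)$ | Theorem 4 |
| **Learned, then coded** (bounded fourth moment) | unknown | $O(n^8)+(\log n)^{O(1)}m/\varepsilon^2$ | Corollary 5 |

The contributions are the following.

1. **Theorem 4** constructs an estimator that nearly attains the Rao-Blackwellized variance from values of $F$ alone. It is unbiased for every square-integrable $F$, even if the partition is wrong.
2. **Theorem 6** shows that its query complexity is optimal up to $n^{o(1)}$, jointly in the dimension, block size, partition error and accuracy.
3. **Theorem 7** shows that independent samples gain nothing from a partition in the worst case, and that an unbounded overhead is unavoidable at a linear query budget.
4. **Theorem 8** shows that the gain does not extend to overlapping blocks of size two, or to nonadaptive linear estimators that are not given the partition.

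**Related works.** The problem of finding the partition was developed further in [BW20, BP21]. Those works do not bound the query cost of the gradient. Action-dependent baselines are examined empirically in [TBG+18], and variance-optimal control variates are characterized in [ZZW26]. Control variates change how samples are processed, so Theorem 7(a) applies when they are fitted from independent on-policy samples. Minimax bounds for zeroth-order problems appear in [DJWW15, LLZ20], and for additive objectives with noisy evaluations in [AT25]. Our gain relies on exact or low-noise evaluations. We know of no earlier estimator that improves on $n/\varepsilon^2$ by a polynomial factor uniformly over square-integrable direct sums.

Several ingredients are classical. Assigning a frequency to each input goes back to [CFS+73]. Hadamard designs are from [PB46], and orthogonal arrays are used to remove low-order terms from integrals in [Owe92]. Our code follows matching vector codes [Yek08, Efr09, DGY11] and uses Behrend's spheres [Beh46]. A matching vector family in $\mathbb Z_p^d$ has size $O(p^{d/2})$ for large primes $p$ [DGY11] (see also [BDL13]), which would force batches of about $k^2$ queries. We avoid this by replacing each matching vector with the subgroup generated by its digit vectors. The extrapolation step adapts a device from Pisier's bound on the Rademacher projection [Pis80]. The proof of Theorem 7(b) adapts the subsampling argument of [KT00], which was extended to approximate real codes in [BDHS14].

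## 2 Formulation of Gradient Estimation from Queries

Fix a state and a Gaussian policy with diagonal covariance. After rescaling, the action is $a\sim N(0,I_n)$. The advantage is a function $F:\mathbb R^n\to\mathbb R$ with $\mathbb E[F^2]<\infty$, and the gradient with respect to the policy mean is
$$g=\mathbb E[aF(a)].$$
A query at $a$ returns $F(a)$. We assume $n\ge3$ and write $c$ for positive absolute constants.

Let $\mathcal P=(\boldsymbol X_1,\dots,\boldsymbol X_k)$ partition the coordinates, with $m_j=|\boldsymbol X_j|$ and $m=\max_j m_j$. Write $a_{(j)}$ for the part of $a$ in block $j$, and $j(\nu)$ for the block containing coordinate $\nu$. Put $F_j=\mathbb E[F\mid a_{(j)}]-\mathbb EF$ and define $U$ by
$$F=\mathbb EF+F_1+\cdots+F_k+U.$$
These terms are orthogonal, and $U$ is orthogonal to every direct sum over $\mathcal P$. Hence $\delta(\mathcal P)=\mathbb E[U^2]^{1/2}$ is the 2-norm partition error of [Ano19]. Define
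$$\Lambda=\sum_{j=1}^k m_j\operatorname{Var}F_j+n\,\delta(\mathcal P)^2 .$$
This charges each summand for the dimension of its own block, and the residual for the full dimension. It satisfies
$$\operatorname{Var}F\le\Lambda\le m\operatorname{Var}F+n\,\delta(\mathcal P)^2. \tag{1}$$

**Definition 1.** *The* risk *of an estimator $\hat g$ on a class of functions is the supremum of $\mathbb E\|\hat g-g\|^2$ over the class. The class $\mathcal F(\mathcal P,\delta)$ consists of all $F$ with $\operatorname{Var}F\le1$ and $\delta(\mathcal P)\le\delta$. An estimator is* nonadaptive linear *if $\hat g=\sum_x\lambda_xF(a^x)$, where the points $a^x$ and the vectors $\lambda_x\in\mathbb R^n$ are drawn from a joint distribution that does not depend on $F$.*

Unless stated otherwise, estimators may be randomized, adaptive, nonlinear and biased.

## 3 Separating the Blocks via Locally Decodable Codes

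**Definition 2 (Separating code).** *A $(k,L,q)$ separating code consists of a set $\Gamma$ of size $L$, functions $c_1,\dots,c_k:\Gamma\to[-1,1]$, and partitions $\Pi_1,\dots,\Pi_k$ of $\Gamma$ into cells of size at most $q$, such that for every $j$:*

- *$c_j$ is constant on each cell of $\Pi_j$;*
- *$c_l$ sums to zero on each cell of $\Pi_j$, for every $l\ne j$;*
- *$\sum_x c_j(x)^2=L/2$.*

The functions $c_j$ are orthogonal, so $L\ge k$. If a message $y\in\mathbb R^k$ is encoded as $\sum_l y_lc_l$, then summing the codeword over a cell $C\in\Pi_j$ gives $|C|c_j(C)y_j$. In this sense the code is locally decodable. The length $L$ will control the batch size, and the locality $q$ will control the variance.

**Theorem 3.** *For $k\ge16$ there are separating codes with*
$$L/k,\ q\ \le\ \exp\big(O((\log k)^{2/3}\log\log k)\big).$$
*For every fixed $\eta>0$ there are also separating codes with $L\le k^{1+\eta}(\log k)^{O_\eta(1)}$ and $q\le(\log k)^{O_\eta(1)}$.*

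The construction is in Appendix A. For $k<16$ we use the code for $16$ and discard the extra indices.

## 4 Gradient Estimation via Coded Queries

**Theorem 4.** *There is $\kappa=\exp(O((\log n)^{2/3}\log\log n))$ with the following property. For every partition $\mathcal P$ and every $N\ge\kappa km$, some nonadaptive linear estimator makes at most $N$ queries and satisfies, for every square-integrable $F$,*
$$\mathbb E\hat g=g,\qquad \mathbb E\|\hat g-g\|^2\le\kappa\Lambda/N .$$
*For every fixed $\eta>0$, the same holds with $\kappa=(\log n)^{O_\eta(1)}$ when $N\ge\kappa k^{1+\eta}m$.*

We describe one batch of the estimator. Take a $(k,L,q)$ separating code, let $\ell$ be the least power of two with $\ell\ge m$, and set
$$K=\ell L,\qquad T=\lceil\log_2(nK)\rceil,\qquad b=2\sqrt{\ln(nK)} .$$

The code separates different blocks. To separate coordinates within a block, assign them distinct columns of an $\ell\times\ell$ Hadamard matrix. Write $(h_{s\nu})_{s\in[\ell]}$ for the column assigned to $\nu$.

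We split the score as $t=b\varphi(t)+\rho(t)$, where
$$\varphi(t)=\tfrac tb\,\mathbf 1[|t|\le b],\qquad \rho(t)=t\,\mathbf 1[|t|>b],\qquad \zeta=\mathbb E_{t\sim N(0,1)}[\rho(t)^2].$$
The queries are drawn from policies tilted by $\varphi$. To keep only the first-order effect of the tilt, we combine $2T+1$ tilt strengths. For $i=0,\dots,2T$ let
$$\vartheta_i=\frac{2\pi i}{2T+1},\qquad\tau_i=\frac{\sin\vartheta_i}2,\qquad\beta_i=\frac4{2T+1}\sum_{u=1}^Tu\sin(u\vartheta_i).$$
All densities below are relative to the standard Gaussian measure.

---

**Algorithm 1** Decomposed policy gradient via coded queries (one batch)

1. **Input:** a partition $\mathcal P$ and an oracle for $F$.
2. Draw $\sigma\in\{\pm1\}^n$ uniformly and put $z^s_\nu=\sigma_\nu h_{s\nu}$.
3. **for** each $s\in[\ell]$ and $i\in\{0,\dots,2T\}$, with fresh randomness, **do**
   - For each block $j$ and cell $C\in\Pi_j$, draw one value of block $j$. Its coordinates $\nu$ are independent, with densities $1+\tau_ic_j(C)z^s_\nu\varphi(t)$.
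   - For each $x\in\Gamma$, query the action $a^{s,i,x}$ whose $j$-th block is the value drawn for the cell of $\Pi_j$ containing $x$.
4. For each $\nu$, compute
$$\hat f_\nu=\frac2K\sum_{s,i,x}\beta_i\,c_{j(\nu)}(x)\,z^s_\nu\,F(a^{s,i,x}).$$
5. For each $\nu$, draw $a$ with density $\rho(a_\nu)^2/\zeta$ and an independent $a'\sim N(0,I_n)$. Put $\hat r_\nu=\zeta\,(F(a)-F(a'))/\rho(a_\nu)$.
6. **Output:** $\hat g=b\hat f+\hat r$.

---

The estimator of Theorem 4 averages independent batches. It is analyzed in Appendix B.

**Remarks on Algorithm 1.** Each query in step 3 is marginally distributed as the policy, so the gain comes from the dependence between queries. The partition affects only the variance, and any output of the algorithms in [Ano19] can be used without introducing bias. If each answer carries independent centered noise of variance $v$, the same proof adds $nv$ to $\Lambda$. The guarantee therefore offers no gain when such noise is as large as $\operatorname{Var}F$.

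An exact but unknown partition can be learned first, using the pairwise dependence scores of [Ano19]. The cost of this step does not depend on $\varepsilon$.

**Corollary 5.** *Suppose $\mathbb E[(F-\mathbb EF)^4]\le1$, and $F$ has zero error on an unknown partition whose blocks have size at most a known $m$. Then a two-round unbiased estimator has mean squared error at most $\varepsilon^2$ with $O(n^8)+(\log n)^{O(1)}m/\varepsilon^2$ queries.*

## 5 Limits of Variance Reduction

Our main result is that Algorithm 1 is nearly optimal.

**Theorem 6.** *Let $\mathcal P$ have $n/m$ blocks of size $m$, let $0\le\delta\le1$, and let $0<\varepsilon\le c$. The least number $N^*$ of queries with which risk $\varepsilon^2$ can be achieved on $\mathcal F(\mathcal P,\delta)$ satisfies*
$$c\Big(n+\frac{m+n\delta^2}{\varepsilon^2}\Big)\le N^*\le n^{o(1)}\Big(n+\frac{m+n\delta^2}{\varepsilon^2}\Big).$$
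*The factor $n^{o(1)}$ depends only on $n$.*

Thus a balanced $k$-partition saves a factor $\min\{k,\delta^{-2},\varepsilon^{-2}\}$ over the unstructured cost $n/\varepsilon^2$, up to $n^{o(1)}$. In particular, a bipartition saves at most $n^{o(1)}$, even when its error is zero. The quantity that determines the value of a balanced partition is $m+n\delta^2$.

The next theorem concerns the most favorable case, in which $F$ is a sum of univariate functions. Such functions decompose over every partition.

**Theorem 7.** *Let $N\ge n$, and consider the functions $F=\sum_\nu F_\nu(a_\nu)$ with $\operatorname{Var}F\le1$.*

*(a) Every estimator whose queries are $N$ independent samples from the policy has risk at least $cn/N$.*

*(b) Every estimator with $N$ queries has risk at least*
$$\frac{c\log n}{N\log(2N/n)}.$$

By (b), risk $1/n$ needs $\Omega(n\log n/\log\log n)$ queries. The expression in Theorem 6 equals $2n$ in this case, so its overhead cannot be constant.

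Finally, we show what fails when the blocks overlap or are not known.

**Theorem 8.** *Let $N\ge n$.*

*(a) Every estimator with $N$ queries has risk at least $cn/N$ on the functions $F=\sum_{\nu\ge2}F_\nu(a_1,a_\nu)$ with $\operatorname{Var}F\le1$.*

*(b) Every nonadaptive linear estimator with $N$ queries has risk at least $cn/N$ on the mean-zero, $\pm1$-valued functions that depend on at most two coordinates.*

The functions in (b) satisfy the assumptions of Corollary 5 with $m=2$. For small $\varepsilon$, learning the partition and then coding therefore beats every nonadaptive linear estimator by a factor $n/(\log n)^{O(1)}$. The lower bounds are proved in Appendices C and D.

## 6 Conclusion

For Gaussian policies with exact value queries, nearly all of the variance reduction promised by PG decomposition can be obtained without access to the summands. Doing so in the worst case requires departing from independent on-policy sampling. For singleton blocks at accuracy $\varepsilon^2=1/n$, the optimal overhead lies between $\Omega(\log n/\log\log n)$ and $\exp(O((\log n)^{2/3}\log\log n))$, and we leave its exact value open. The results are asymptotic, and we make no claim about performance at the dimensions of current control benchmarks.

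## A Proof of Theorem 3

**Claim 9.** *Let $d\ge3$ and $r\ge1$ be integers. Put $H=\lceil(dk)^{1/(d-2)}\rceil$, $B=\lceil H^{1/r}\rceil$ and $p=dBH$. Then there is a $(k,p^{d+1},p^r)$ separating code.*

*Proof.* The squared norm takes at most $dH^2$ values on $\{0,\dots,H-1\}^d$. Since $H^{d-2}/d\ge k$, this grid contains distinct vectors $v_1,\dots,v_k$ of equal norm. Expand their entries in base $B$:
$$v_j=\sum_{t=0}^{r-1}B^ty_{j,t},\qquad y_{j,t}\in\{0,\dots,B-1\}^d.$$
Let $\Gamma=\mathbb Z_p^{d+1}$, and define the following elements of $\Gamma$:
$$u_j=(v_j,1),\qquad w_{j,t}=(y_{j,t},-\langle y_{j,t},v_j\rangle).$$
Let $G_j$ be the subgroup generated by $w_{j,0},\dots,w_{j,r-1}$, so that $|G_j|\le p^r$. Let $\Pi_j$ be the partition of $\Gamma$ into cosets of $G_j$. Let $c_j$ be the real part of the character $\chi_j(x)=\exp(2\pi\sqrt{-1}\,\langle u_j,x\rangle/p)$.

We have
$$\langle u_l,w_{j,t}\rangle\equiv\langle y_{j,t},v_l-v_j\rangle\pmod p.$$
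Taking $l=j$ shows that $\chi_j$ is trivial on $G_j$. This gives the first property.

Suppose $\chi_l$ is trivial on $G_j$. The integers $\langle y_{j,t},v_l-v_j\rangle$ are then divisible by $p$. They have absolute value less than $dBH=p$, so they are all zero. Summing with weights $B^t$ gives $\langle v_j,v_l-v_j\rangle=0$. Hence
$$\|v_l-v_j\|^2=\|v_l\|^2-\|v_j\|^2-2\langle v_j,v_l-v_j\rangle=0,$$
and $l=j$. For $l\ne j$, therefore, $\chi_l$ is nontrivial on $G_j$ and sums to zero on each coset. This gives the second property.

Finally, $\chi_j^2$ is nontrivial, because the last entry of $2u_j$ is $2$ and $p>2$. So $c_j^2=(1+\operatorname{Re}\chi_j^2)/2$ has average $1/2$. □

*Proof of Theorem 3.* Put $\lambda=\ln k$. In Claim 9,
$$\ln H\le\ln2+\frac{\lambda+\ln d}{d-2},\qquad\ln B\le\ln2+\frac{\ln H}r.$$
Consequently
$$\ln(L/k)=O(\lambda/r+\lambda/d+d\ln d),\qquad\ln q=O(r\ln d+r\lambda/d).$$
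The choice $d=\lceil\lambda^{2/3}\rceil+2$ and $r=\lceil\lambda^{1/3}\rceil$ gives the first statement.

For $\eta'\in(0,1)$, the choice $d=\lceil\eta'\lambda/\ln\lambda\rceil+2$ and $r=\lceil1/\eta'\rceil$ gives $L\le k^{1+O(\eta')}\lambda^{O(1/\eta')}$ and $q\le\lambda^{O(1/\eta'^2)}$. Taking $\eta'$ small enough in terms of $\eta$ gives the second statement. □

## B Claims for Theorem 4 and Corollary 5

Write $\omega_t=\sum_i\beta_i\tau_i^t$.

**Claim 10 (Extrapolation).** *We have $\omega_1=1$, and $\omega_t=0$ for every other $t\in\{0,\dots,T\}$. Moreover, $\sum_i\beta_i^2\le3T^2$, and $\omega_t^2\le9T^34^{-t}$ for all $t$.*

*Proof.* For $t\le T$, the function $P(\vartheta)=(\frac12\sin\vartheta)^t$ is a trigonometric polynomial of degree at most $T$. By discrete orthogonality, its coefficient of $\sin(u\vartheta)$ is $\frac2{2T+1}\sum_iP(\vartheta_i)\sin(u\vartheta_i)$. Multiplying by $u$ and summing over $u$ gives $P'(0)=\omega_t/2$. Directly, $P'(0)=\frac12\mathbf 1[t=1]$.

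Orthogonality also gives
$$\sum_i\beta_i^2=\frac8{2T+1}\sum_{u=1}^Tu^2=\frac43T(T+1)\le3T^2.$$
The last bound follows from Cauchy–Schwarz, using $|\tau_i|\le\frac12$ and $2T+1\le3T$. □

The next claim is a standard variance bound.

**Claim 11.** *Let $Y_x$, $x\in\Gamma$, be square-integrable functions of finitely many independent variables $\xi_1,\xi_2,\dots$. If each $\xi_t$ is an argument of at most $q$ of the functions, then $\operatorname{Var}\sum_xY_x\le q\sum_x\operatorname{Var}Y_x$.*

*Proof.* Let $\Delta_tY=\mathbb E[Y\mid\xi_1,\dots,\xi_t]-\mathbb E[Y\mid\xi_1,\dots,\xi_{t-1}]$. This vanishes when $Y$ does not depend on $\xi_t$. By orthogonality of martingale differences and Cauchy–Schwarz,
$$\operatorname{Var}\sum_xY_x=\sum_t\mathbb E\Big(\sum_x\Delta_tY_x\Big)^2\le q\sum_t\sum_x\mathbb E(\Delta_tY_x)^2=q\sum_x\operatorname{Var}Y_x.\qquad\square$$

For $S\subseteq[n]$, let $f_S=\mathbb E[F(a)\prod_{\mu\in S}\varphi(a_\mu)]$, and write $f_\nu=f_{\{\nu\}}$. Since $\varphi$ is odd and bounded by one, these products are orthogonal and have norm at most one. Bessel's inequality gives
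$$\sum_{S\neq\emptyset}f_S^2\le\operatorname{Var}F. \tag{2}$$

**Claim 12 (Conditional mean).** *We have $\mathbb E\hat f_\nu=f_\nu$ and $\operatorname{Var}\big(\mathbb E[\hat f_\nu\mid\sigma]\big)\le36T^34^{-T}\operatorname{Var}F$.*

*Proof.* Given $\sigma$, the query $a^{s,i,x}$ has density
$$\prod_{\mu=1}^n\big(1+\tau_i\,c_{j(\mu)}(x)\,z^s_\mu\,\varphi(a_\mu)\big). \tag{3}$$
Expanding the product gives
$$\sum_i\beta_i\,\mathbb E[F(a^{s,i,x})\mid\sigma]=\sum_S\omega_{|S|}f_S\prod_{\mu\in S}c_{j(\mu)}(x)z^s_\mu.$$
By Claim 10, only the terms with $|S|=1$ or $|S|>T$ remain. For the former, we use
$$\frac2K\sum_{s,x}c_{j(\nu)}(x)c_{j(\mu)}(x)z^s_\nu z^s_\mu=\mathbf 1[\mu=\nu].$$
Across blocks, this identity follows from orthogonality of the $c_j$. Within a block, it follows from $\sum_xc_j(x)^2=L/2$ and orthogonality of the Hadamard columns. Therefore
$$\mathbb E[\hat f_\nu\mid\sigma]=f_\nu+\sum_{|S|>T}\omega_{|S|}\,f_S\,A_{\nu,S}\;\sigma_\nu\prod_{\mu\in S}\sigma_\mu,$$
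where the numbers $A_{\nu,S}\in[-2,2]$ do not depend on $\sigma$. The sign monomials in this sum are orthonormal, and they have mean zero because $S\ne\{\nu\}$. The claim now follows from (2) and Claim 10. □

**Claim 13 (Conditional variance).** *For $j=j(\nu)$,*
$$\mathbb E\operatorname{Var}(\hat f_\nu\mid\sigma)\le\frac{12T^2q}K\big(\operatorname{Var}F_j+\delta(\mathcal P)^2\big).$$

*Proof.* Fix $(s,i)$ and abbreviate $a^x=a^{s,i,x}$. For $l\ne j$, the value $F_l(a^x_{(l)})$ is constant on each cell of $\Pi_l$, and $c_j$ sums to zero on that cell. Hence
$$\sum_xc_j(x)F(a^x)=\text{constant}+\sum_xc_j(x)(F_j+U)(a^x).$$
Given $\sigma$, the block values drawn for the cells are independent, and each enters at most $q$ queries. By Claim 11, the conditional variance of this sum is at most $q\sum_x\mathbb E[(F_j+U)(a^x)^2\mid\sigma]$.

The density (3) averages to $1$ over $\sigma$, so each $a^x$ is marginally $N(0,I_n)$. The expectation of the last bound is therefore $qL(\operatorname{Var}F_j+\delta(\mathcal P)^2)$.

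Different pairs $(s,i)$ are independent given $\sigma$. Thus
$$\mathbb E\operatorname{Var}(\hat f_\nu\mid\sigma)\le\frac4{K^2}\cdot\ell\sum_i\beta_i^2\cdot qL\big(\operatorname{Var}F_j+\delta(\mathcal P)^2\big),$$
and Claim 10 completes the proof. □

*Proof of Theorem 4.* Since $\rho$ is odd, a change of measure gives
$$\mathbb E\hat r_\nu=\mathbb E[\rho(a_\nu)F(a)],\qquad\mathbb E\hat r_\nu^2\le2\zeta\operatorname{Var}F.$$
Together with Claim 12 and $t=b\varphi(t)+\rho(t)$, this shows $\mathbb E\hat g=g$.

By Cauchy–Schwarz and the Gaussian tail bound, $\zeta\le\sqrt{3\cdot2e^{-b^2/2}}=\sqrt6/(nK)$. Also $b^2\le3T$, $2^T\ge nK$ and $T^32^{-T}\le4$. The vectors $\hat f$ and $\hat r$ are independent. Summing Claims 12 and 13 over $\nu$ and using (1), one batch satisfies
$$\mathbb E\|\hat g-g\|^2\le\frac{3T(144+12T^2q)+5}{K}\,\Lambda=O\Big(\frac{T^3q\Lambda}K\Big).$$

Since $K\ge mk\ge n$, a batch makes $(2T+1)K+2n\le5TK$ queries. If $N\ge10TmL\ge5TK$, we average $\lfloor N/(5TK)\rfloor$ independent batches and obtain mean squared error $O(T^4q\Lambda/N)$. For both codes of Theorem 3 we have $T=O(\log n)$. Substituting their values of $L$ and $q$ proves both statements. □

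*Proof of Corollary 5.* For a pair $\mu,\nu$, the dependence score of [Ano19] is
$$D_{\mu\nu}=F(a_\mu,a_\nu,Z)-F(a'_\mu,a_\nu,Z)-F(a_\mu,a'_\nu,Z)+F(a'_\mu,a'_\nu,Z),$$
where all variables are independent standard Gaussians and $Z$ denotes the other coordinates. Sample each score $n^6$ times, and join $\mu$ to $\nu$ if some sample is nonzero. Let $\mathcal P$ be the partition into connected components. Almost surely it refines the unknown partition, so its blocks have size at most $m$.

Let $F=\sum_SF^{=S}$ be the orthogonal Efron–Stein decomposition. Then $\mathbb ED_{\mu\nu}^2=4\sum_{S\ni\mu,\nu}\|F^{=S}\|_2^2$, while $\delta(\mathcal P)^2$ is the sum of $\|F^{=S}\|_2^2$ over the sets $S$ contained in no block. Hence $\delta(\mathcal P)^2\le\frac14\sum\mathbb ED_{\mu\nu}^2$, where the sum is over the pairs that were not joined.

Put $\alpha=\Pr[D_{\mu\nu}\ne0]$. Then $\mathbb ED_{\mu\nu}^2\le\sqrt\alpha\,\|D_{\mu\nu}\|_4^2\le16\sqrt\alpha$. The pair is not joined with probability $(1-\alpha)^{n^6}$, and $\sqrt\alpha(1-\alpha)^{n^6}\le n^{-3}$. It follows that $\mathbb E\,\delta(\mathcal P)^2\le2/n$, so $\mathbb E\Lambda\le m+2$ by (1).

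Now apply Theorem 4 with fresh randomness, $\eta=1$ and $N=\lceil\kappa(n^3+3m/\varepsilon^2)\rceil$. □

## C Proof of Theorem 6

Let $\psi(a)$ be the vector of signs of $a$, with $\operatorname{sign}(0)=1$. Let $c_0=\sqrt{2/\pi}$, so that $\mathbb E[a\psi(a)^T]=c_0I$.

We draw $F$ from a centered Gaussian distribution on a finite-dimensional space of functions, and let $\theta$ be a vector that is linear in the underlying Gaussian coefficients. For fixed points $a^1,\dots,a^N$, define
$$\mathcal E=\min_{\lambda_1,\dots,\lambda_N}\mathbb E\Big\|\sum_x\lambda_xF(a^x)-\theta\Big\|^2. \tag{4}$$
This is the trace of the covariance of $\theta$ given $F(a^1),\dots,F(a^N)$.

The same quantity applies to adaptive algorithms. Given the algorithm's randomness and the earlier answers, the next query is fixed, and its answer is one more linear observation. By induction, the posterior of $\theta$ given the transcript is Gaussian. Its covariance has trace $\mathcal E$, evaluated at the points actually queried.

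**Claim 14.** *Suppose an estimator has risk at most $R>0$ on a class $\mathcal F$. If $\Pr[F\in\mathcal F]\ge3/4$ and $\mathbb E\|g-c_0\theta\|^2\le R$, then $\Pr[\mathcal E\le2100R]\ge1/4$.*

*Proof.* Let $\hat\theta=\hat g/c_0$. Then $\mathbb E[\mathbf 1_{F\in\mathcal F}\|\hat\theta-\theta\|^2]\le4R/c_0^2\le7R$. By Markov's inequality, $\|\hat\theta-\theta\|^2\le56R$ with probability at least $5/8$.

Let $G$ be a Gaussian vector with any mean and with covariance eigenvalues $\gamma_i$. For $t>0$,
$$\Pr[\|G\|^2\le t]\le e\,\mathbb Ee^{-\|G\|^2/t}\le e\prod_i(1+2\gamma_i/t)^{-1/2}\le e\Big(1+\frac2t\sum_i\gamma_i\Big)^{-1/2}.$$
Given a transcript with $\mathcal E>2100R$, the event $\|\hat\theta-\theta\|^2\le56R$ thus has probability at most $e/\sqrt{76}<3/8$. The remaining transcripts have probability at least $5/8-3/8$. □

A *white noise of variance $v$* on $D$ coordinates is the following random function $W$. Divide $\mathbb R^D$ into $J$ bins of equal Gaussian measure, with $\psi$ constant on each bin. Give $W$ an independent $N(0,v)$ value on each bin. By Cauchy–Schwarz, its gradient satisfies
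$$\mathbb E_W\big\|\mathbb E_a[aW(a)]\big\|^2=v\sum_{\text{bins }B}\|\mathbb E[a\mathbf 1_B]\|^2\le vD/J. \tag{5}$$
We choose $J$ after $R$ and $N$, so this can be made as small as needed.

**Claim 15.** *Fix $D$ coordinates and $v>0$. On the functions of these coordinates with $\operatorname{Var}F\le8v$, every estimator with $N$ queries has risk at least $cv\min\{1,D/N\}$.*

*Proof.* Let $R>0$ bound the risk, and put $M=\max\{N,D\}$. On the $D$ coordinates, take
$$F=\langle\theta,\psi\rangle+W,\qquad\theta\sim N(0,(v/M)I_D),$$
with $W$ an independent white noise of variance $v$. The expectation of $\operatorname{Var}F$ is at most $2v$. By Markov's inequality and (5), Claim 14 applies.

A second query in the same bin gives no information. Queries in distinct bins return $\langle\theta,\psi(a^x)\rangle$ plus independent $N(0,v)$ noise. The posterior precision matrix of $\theta$ is therefore
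$$\frac Mv I_D+\frac1v\sum_x\psi(a^x)\psi(a^x)^T,$$
with one term for each queried bin. Its trace is at most $2DM/v$. A positive definite $D\times D$ matrix $A$ has $\operatorname{tr}A^{-1}\ge D^2/\operatorname{tr}A$, so $\mathcal E\ge vD/(2M)$ for every transcript. Claim 14 gives $R\ge vD/(4200M)$. □

*Proof of Theorem 6.* The upper bound follows from Theorem 4 and (1), since $km=n$.

Suppose $N$ queries achieve risk $\varepsilon^2$. First take $F=\langle\theta,\psi\rangle$ with $\theta\sim N(0,I_n/(4n))$. This function has zero partition error, and its variance is at most one with probability at least $3/4$. The queries reveal at most $N$ linear forms in $\theta$, so $\mathcal E\ge(n-N)/(4n)$. For small enough $\varepsilon$, Claim 14 forces $N>n/2$. In particular, $\min\{1,D/N\}\ge D/(2N)$ for all $D\le n$.

The class contains every function of a single block with variance at most one. Claim 15 with $(D,v)=(m,1/8)$ gives $\varepsilon^2\ge cm/N$.

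The class also contains every function with variance at most $\delta^2$. If $\delta>0$, Claim 15 with $(D,v)=(n,\delta^2/8)$ gives $\varepsilon^2\ge cn\delta^2/N$. Averaging the three lower bounds on $N$ proves the theorem. □

## D Proofs of Theorems 7 and 8

*Proof of Theorem 7.* Let $R>0$ bound the risk. Take
$$F=\langle\theta,\psi(a)\rangle+\sum_{\nu=1}^nW_\nu(a_\nu),\qquad\theta\sim N(0,I_n/(8n)),$$
where the $W_\nu$ are independent univariate white noises of variance $1/(8n)$. The expectation of $\operatorname{Var}F$ is at most $1/4$. By (5), Claim 14 applies for large $J$.

(a) The probability that two samples share a bin in some coordinate is at most $nN^2/J$, which is less than $1/4$ for large $J$. Otherwise, the answers are $\langle\theta,\psi(a^x)\rangle$ plus independent $N(0,1/8)$ noise. The posterior precision then has trace $8n^2+8nN\le16nN$, so $\mathcal E\ge n/(16N)$. Claim 14 gives $R\ge cn/N$.

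(b) Fix any query points, and let $\lambda_x$ attain (4). For each $\nu$, partition $[N]$ into cells according to the bin containing $a^x_\nu$. For such a cell $C$, let $\psi_C$ be the common sign of $a_\nu^x$, and put $w_C=\sum_{x\in C}\lambda_x$. With sums taken over the cells of coordinate $\nu$, define
$$P_\nu=\Big\|\sum_C\psi_Cw_C-e_\nu\Big\|^2,\qquad Q_\nu=\sum_C\|w_C\|^2.$$
Independence of the Gaussian coefficients gives
$$\sum_\nu(P_\nu+Q_\nu)=8n\mathcal E. \tag{6}$$

Let $S\subseteq[N]$ contain each index independently with probability $\alpha=n/(2N)\le1/2$. Let $V$ be the span of $\{\lambda_x:x\in S\}$. Then
$$\mathbb E_S\sum_\nu\operatorname{dist}(e_\nu,V)^2=n-\mathbb E_S\dim V\ge n/2. \tag{7}$$
For an integer $q\ge1$, consider the following vector of $V$:
$$Y_\nu=\sum_{C\subseteq S,\ |C|\le q}\alpha^{-|C|}\psi_Cw_C.$$
The cells are disjoint, so the events $C\subseteq S$ are independent, and $\mathbb E\|Y_\nu-\mathbb EY_\nu\|^2\le\alpha^{-q}Q_\nu$. At most $N/q$ cells have size greater than $q$, so Cauchy–Schwarz gives
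$$\|\mathbb EY_\nu-e_\nu\|^2\le2P_\nu+2(N/q)Q_\nu.$$
Combining these bounds with (6) and (7), and using $\alpha^{-q}\ge2$, we obtain
$$\mathcal E\ge\frac1{16\big((2N/n)^q+2N/q\big)}.$$

Choose $q=\lfloor\log n/(2\log(2N/n))\rfloor$. If $q\ge1$, then $(2N/n)^q\le\sqrt n\le N/q$. Hence $\mathcal E\ge q/(48N)$ for every transcript, and Claim 14 gives the result. If $q=0$, the asserted bound is $O(1/N)$, and it follows from Claim 15 with $(D,v)=(1,1/8)$. □

*Proof of Theorem 8.* Put $n'=n-1$ and $J=\lceil2N/n'\rceil\le6N/n$. Divide the range of $a_1$ into $J$ intervals $B$ of equal measure. Let $N_B$ be the number of queries with $a_1\in B$. In this proof, $\psi$ and all vectors are restricted to coordinates $2,\dots,n$. The first coordinate of the gradient is zero for all functions used below.

(a) Draw independent vectors $\xi_B\sim N(0,I_{n'}/(4n'))$, and let $F(a)=\langle\xi_B,\psi(a)\rangle$ when $a_1\in B$. This function has the required form, and the expectation of $\operatorname{Var}F$ is $1/4$. Its gradient is $c_0\theta$, where $\theta=\frac1J\sum_B\xi_B$.

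The queries reveal at most $N_B$ linear forms in $\xi_B$, and the vectors $\xi_B$ remain independent given the answers. Thus
$$\mathcal E\ge\frac1{J^2}\sum_B\frac{n'-N_B}{4n'}=\frac{Jn'-N}{4n'J^2}\ge\frac1{8J}.$$
Claim 14 gives risk at least $cn/N$.

(b) Let $F(a)=W_B\operatorname{sign}(a_\nu)$ when $a_1\in B$, where $\nu$ is uniform in $\{2,\dots,n\}$ and the $W_B$ are independent uniform signs. Fix the randomness of the estimator, and put
$$M_B=\sum_{x:\,a^x_1\in B}\lambda_x\psi(a^x)^T.$$
Then
$$\hat g-g=\sum_BW_B\Big(M_B-\frac{c_0}JI\Big)e_\nu.$$
The kernel of $M_B$ has dimension at least $n'-N_B$, and $M_B-\frac{c_0}JI$ acts on it as the scalar $-c_0/J$. Averaging over the signs and over $\nu$ gives
$$\mathbb E\|\hat g-g\|^2=\frac1{n'}\sum_B\Big\|M_B-\frac{c_0}JI\Big\|_{\mathrm{Frob}}^2\ge\frac{c_0^2(Jn'-N)}{n'J^2}\ge\frac1{\pi J}\ge\frac n{6\pi N}.$$
This holds for every value of the estimator's randomness, so it also bounds the risk. □
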